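# No-Regret Reinforcement Learning in Transport Smooth MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds that improve with the smoothness of a Markov decision process (MDP) usually require a Bellman operator that returns smooth functions. Many smooth systems fail this requirement: when the noise is absent or degenerate, value functions can have kinks and slopes exponential in the horizon $H$. We introduce *Transport Smooth MDPs*, in which an unknown $\mathcal C^\nu$ map carries the next-state law at one state-action pair to the law at any other. They include every smooth system $s'=\Phi(s,a,\xi)$ whose noise can be smoothly recovered from the transition, whatever its unknown law. Over $K$ episodes, our algorithm has regret
$$\widetilde O\Big(H^2\Lambda^{\frac{D}{2\nu+D}}K^{\frac{\nu+D}{2\nu+D}}\Big),$$
where $\Lambda$ is the Lipschitz constant of the optimal values and $D$ is the dimension of $(s,a,s')$. For infinitely differentiable systems this gives $\widetilde O(e^{\varepsilon H}K^{1/2+\varepsilon})$ for every $\varepsilon>0$. For $s'=f(s,a)+\Sigma(s,a)\xi$ with $\Sigma$ of full column rank, $D$ drops to the dimension of $(s,a)$, and we prove that the bound is minimax optimal in $K$ and $\Lambda$ up to logarithms. The main tool is an interpolation lemma for non-commuting maps.

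## 1. Introduction

*Reinforcement learning* (RL) in continuous spaces needs structural assumptions, and the known ones lead to very different guarantees. Parametric models allow regret of order $\sqrt K$. *Lipschitz MDPs* in dimension $d$ only allow $K^{(d+1)/(d+2)}$ (Song & Sun, 2019; Sinclair et al., 2019), with a factor that can be exponential in $H$. Maran et al. (2024a) proposed to connect these extremes through smoothness, on the grounds that physical laws are smooth. Their regret exponents approach $1/2$ as the order of smoothness grows.

Their classes constrain the transition density (*Strongly Smooth*) or the Bellman optimality operator (*Weakly Smooth*). Beyond the Lipschitz order, neither contains even the system $s'=s$. With the final reward $(1+sa)/2$ on $[-1,1]^2$, its preceding optimal Q-function is $(1+|s|)/2$, which is not differentiable. Their motivating question therefore remains: *do smooth dynamics give nearly parametric regret when the noise does not smooth the values?* Kakade et al. (2020), who solved the additive Gaussian case for kernel models, likewise left general dynamics $s'=\Phi(s,a,\xi)$ to future work.

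**Why Transport?** Suppose a transition reveals the disturbance that acted on the system. It then also determines what that disturbance would have done at another state-action pair. The map between the two outcomes is as smooth as the dynamics and the recovery of the disturbance, even if the noise is discrete or singular. We place the smoothness assumption on this map. The agent knows neither the map nor the noise law.

**Our Contributions.** We define Transport Smooth MDPs (Section 3) and design the algorithm Transport-Elim (Section 4). Its regret bound shows that smoothness drives the exponent of $K$ to $1/2$ and the base of the exponential in $H$ to $1$. We prove a matching lower bound for affine transports. For general transports we prove a nearly matching bound on the number of episodes before learning can begin (Section 5). Section 6 compares these results with earlier work. All proofs are in Appendix B.

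## 2. Preliminaries

**Markov decision processes and policies.** Let $\mathcal S=[-1,1]^{d_S}$, $\mathcal A=[-1,1]^{d_A}$, $\mathcal Z=\mathcal S\times\mathcal A$ and $d=d_S+d_A$. In episode $k$ the environment chooses any initial state $s_1^k$, and the agent then chooses a policy $\pi_k$. Playing $z=(s,a)$ at stage $h\in[H]$ produces a reward $R\in[0,1]$ of mean $r_h(z)$ and a next state $s'\sim p_h(z)$. Both $r_h$ and $p_h$ are unknown.

**Value functions and regret.** We write $V_h^\pi$, $V_h^*$ and $Q_h^*$ for the usual value functions and normalize $V_h^*\le1$. The regret is
$$R_K=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big).$$

**Functions and measures.** Vectors carry the maximum norm. The $\mathcal C^\nu$ norm of a $\nu$ times continuously differentiable function is the largest uniform norm of its partial derivatives of order at most $\nu$. Throughout, $\nu\ge2$ is an integer. It corresponds to $\nu+1$ in Maran et al. (2024a).

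For a measure $P$, write $P\varphi=\int\varphi\,dP$, and let $\psi_\#P$ be its image under a map $\psi$. For a class of test functions $\mathcal W$, put $\|P-P'\|_{\mathcal W}=\sup_{\varphi\in\mathcal W}|P\varphi-P'\varphi|$.

Constants $c,C,C_0,\dots$ depend only on $d$, $\nu$ and the radius $B$ below. The symbol $\widetilde O$ also hides powers of $\log(HK/\delta)$, where $\delta$ is the failure probability.

## 3. Transport Smoothness in MDPs

**Assumption 1** *(Transport Smooth MDP).* For every $h$ we have $\|r_h\|_{\mathcal C^\nu}\le B$. Moreover, there is $u_h:\mathcal Z\times\mathcal Z\times\mathbb R^{d_S}\to\mathbb R^{d_S}$ with $\|u_h\|_{\mathcal C^\nu}\le B$ and $u_h(z,z,\cdot)=0$ such that
$$\Gamma_{z\to z'}(y):=y+u_h(z,z',y)\qquad\text{satisfies}\qquad(\Gamma_{z\to z'})_\#\,p_h(z)=p_h(z').$$
The MDP is *affine* if every $u_h(z,z',\cdot)$ is affine on $[-3,3]^{d_S}$.

The assumption places no regularity condition on an individual law $p_h(z)$. It holds, for some $B$, in the following cases.

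- **Recoverable noise.** Let $s'=\Phi(z,\xi)$, where $\xi$ has an arbitrary law. Suppose $\Theta(z,\Phi(z,\xi))=\xi$, with $\Phi,\Theta\in\mathcal C^\nu$ both unknown. Take $u(z,z',y)=\Phi(z',\Theta(z,y))-\Phi(z,\Theta(z,y))$, multiplied by a smooth cutoff in $y$ that equals one on $[-3,3]^{d_S}$.
- **State- and action-dependent noise.** Let $s'=f(z)+\Sigma(z)\xi$, with $f,\Sigma\in\mathcal C^\nu$ and $\Sigma(z)$ of full column rank. Then $\Theta(z,y)=\Sigma(z)^+(y-f(z))$, so the MDP is affine. The noise may have lower dimension than the state, and $\xi=0$ gives deterministic dynamics.
- **Smooth positive densities.** If the transition density is positive on $\mathcal S$ and jointly $\mathcal C^\nu$, so is the Knothe–Rosenblatt map from $p_h(z)$ to $p_h(z')$. Extend its displacement in $y$ by a linear extension operator.

**Assumption 2.** Every $V_h^*$ is $\Lambda$-Lipschitz, with $\Lambda\ge1$.

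This only names a constant. If $L\ge1$ bounds the Lipschitz constants of $r_h$ and of $u_h$ in $z'$, then $\mathrm{Lip}(Q_h^*)\le L(1+\mathrm{Lip}(V_{h+1}^*))$. Hence $\Lambda=HL^H$ is always valid.

We set $D=d+d_S$ in general and $D=d$ in the affine case.

## 4. Transport Representations

The algorithm knows $\nu,B,\Lambda,K$ and whether the MDP is affine. Its parameters are
$$q=q_0\big\lceil(\Lambda^2K)^{\frac1{2\nu+D}}\big\rceil,\quad \ell=2/q,\quad N=q^d,\quad m=\lceil C_0\log(1/\ell)\rceil,$$
$$\eta=m^{2\nu}\ell^\nu,\quad E=C_1m\,\ell^{d-D},\quad\delta'=\frac{\delta}{4HKN},\quad\iota=\log(K/\delta'),$$
for large constants $C_0,C_1,q_0$. Partition $\mathcal Z$ into $N$ cubic *cells* $X$ of side $\ell$, with centers $z_X$. Let $\sigma$ be the clipping map onto $\mathcal S$. A function $V$ on $\mathcal S$ is extended to $\mathbb R^{d_S}$ as $V\circ\sigma$.

### 4.1. Local Models

Call $\Gamma$ *admissible* if its displacement $u$ has $\mathcal C^\nu$ norm at most $B$ and vanishes for $z=z'$. In the affine case we also require it to be affine as in Assumption 1. A *local family* on $X$ is $F_z=\Gamma_{z_X\to z}$, $z\in X$, for an admissible $\Gamma$. These maps are bijections close to the identity (Appendix B.1).

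Let $\Psi$ be the set of compositions of at most $5m$ maps $F_z^{\pm1}$ from local families, including the identity. Let $\mathcal G$ be the set of maps $\sigma\circ\Gamma_{z\to z'}$ with $\Gamma$ admissible.

We fix the following $\eta$-nets. Each is a subset of the class it covers, and distances are uniform in $z$ and in $y\in\mathcal Y:=[-2,2]^{d_S}$.

- $\mathcal R_X$ covers the restrictions to $X$ of $[0,1]$-valued rewards of $\mathcal C^\nu$ norm at most $B$.
- $\mathcal F_X$ covers the local families on $X$.
- $\mathcal G_\eta$ covers $\mathcal G$.
- $\mathcal H$ covers the pairs $(\sigma\circ\Gamma_{z\to0},\ \sigma\circ\Gamma_{0\to z})_{z\in\mathcal Z}$.

A *local model* is a triple $M=(\hat r,F,\mu)$, with $\hat r\in\mathcal R_X$, $F\in\mathcal F_X$ and $\mu$ a probability measure on $\mathcal S$. It predicts the reward $\hat r(z)$ and the law $p^M(z)=(F_z)_\#\mu$. The algorithm builds finite lists $\mathcal M_{h,X}$ of local models.

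A *global model* picks one local model from each list. Its values are $V^M_{H+1}=0$ and
$$Q_h^M(z)=\hat r_h(z)+p_h^M(z)V^M_{h+1},$$
$$V_h^M(s)=\inf_{\tilde s\in\mathcal S}\Big\{\min\big(1,\sup_aQ_h^M(\tilde s,a)\big)+\Lambda|s-\tilde s|\Big\},$$
where $a$ ranges over a countable dense subset of $\mathcal A$. Thus $V_h^M$ is the largest $\Lambda$-Lipschitz function below $\min(1,\sup_aQ_h^M)$.

Let $\mathcal V_h$ be the finite set of all $V_h^M$. It depends only on the lists of stages $h,\dots,H$. At stage $h$ we use the test classes
$$\mathcal W=\{V\circ\psi\},\qquad\mathcal W_j=\{V\circ\psi\circ\psi'\circ\gamma_1\circ\dots\circ\gamma_j\}\quad(j=0,1,2),$$
where $V\in\mathcal V_{h+1}$, $\psi,\psi'\in\Psi$ and $\gamma_i\in\mathcal G$.

### 4.2. Elimination

We compare models by Scheffé tests (Devroye & Lugosi, 2001). Take a finite list $\mathcal M$, a tolerance $\tau$, and a totally bounded class of $[0,1]$-valued tests of the observation $o=(R,s')$. Close the class under $\varphi\mapsto1-\varphi$ and fix a finite $\tau/2$-net of it.

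Write $M(z,\varphi)$ for the mean of $\varphi$ that $M$ predicts at $z$. Let $\varphi_{M,M',z}$ maximize $M(z,\varphi)-M'(z,\varphi)$ over the net. A model $M$ *survives* the data $(z_i,o_i)_{i\le t}$ if, for every $M'\in\mathcal M$,
$$\sum_{i\le t}\big[M(z_i,\varphi_{M,M',z_i})-\varphi_{M,M',z_i}(o_i)\big]\le t\tau+b_t,\qquad b_t=\sqrt{t(\iota+2\log|\mathcal M|)}.$$
If no model survives, all are retained.

### 4.3. Transport-Elim

Epoch $j\ge0$ has $2H\cdot2^j$ episodes. The agent plays arbitrarily in epoch $0$. In epoch $j\ge1$, put
$$n=2^{j-1},\qquad\zeta=C_2\Big(\Lambda\eta+\sqrt{HN(E+\iota)/n}\Big).$$

**Building the lists.** Split the previous epoch into $H$ consecutive blocks of $2n$ episodes. Assign them, in chronological order, to the stages $H,H-1,\dots,1$. For each stage $h$ in this order, let $(z_i,s_i')_{i\le2n}$ be the stage-$h$ transitions of its block.

1. For each $(\gamma^{\rm in},\gamma^{\rm out})\in\mathcal H$, form the kernel whose value at $z$ is the uniform law on the points $\gamma^{\rm out}_z(\gamma^{\rm in}_{z_i}(s_i'))$, $i\le n$.
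2. Test these kernels on the other $n$ transitions, with class $\mathcal W_1$ and tolerance $\zeta$. Let $\hat p$ be a survivor.
3. Let $\mathcal M_{h,X}$ consist of all $(\hat r,F,\gamma_\#\hat p(z_i))$ with $\hat r\in\mathcal R_X$, $F\in\mathcal F_X$, $\gamma\in\mathcal G_\eta$ and $n<i\le2n$.

**Playing episode $k$.**

4. Test each list $\mathcal M_{h,X}$ on the current epoch's visits to $(h,X)$, with class $\mathcal W\cup\{R\}$ and tolerance $7\zeta$.
5. Among global models made of survivors, choose one that maximizes $V_1^M(s_1^k)$. At each stage, play an action that maximizes $Q_h^M$ up to $1/K$.

### 4.4. Why Do Transports Extrapolate?

Optimism works when a model that fits past points cannot keep failing at new ones. Regression obtains this from linear relations between feature vectors. Here $z\mapsto p_h(z)V$ can oscillate many times inside a cell, so we use relations under composition instead.

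Among any $m=O(\log(1/\ell))$ points of a cell there is a point $z_k$ with the following property. For *every* smooth family of maps $g_z$ passing through the identity, $g_{z_k}$ is within $\widetilde O(\ell^\nu)$ of one fixed word in the earlier maps $g_{z_i}^{\pm1}$ (Lemma 3).

We apply this to the family "transport with the model, then return with the truth". Where the model is accurate, this map nearly preserves a reference measure. Near-preservation passes to short words, so the model is also accurate at $z_k$ (Lemma 4). No property of the reference measure is used.

## 5. Theoretical Guarantees

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Transport-Elim satisfies*
$$R_K\le\widetilde O\Big(H^2\,\Lambda^{\frac D{2\nu+D}}\,K^{\frac{\nu+D}{2\nu+D}}\Big),$$
*where $D=d+d_S$ in general and $D=d$ for affine MDPs.*

The bound is sublinear in $K$ for every $d$ and every $\nu\ge2$. The constant $\Lambda=HL^H$ involves only first derivatives, so taking $\nu$ large gives the following.

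**Corollary 2.** *Suppose the rewards and transports are infinitely differentiable, with given bounds on the derivatives of each order. For every $\varepsilon>0$, regret $\widetilde O(e^{\varepsilon H}K^{1/2+\varepsilon})$ is achievable. The constant does not depend on $H$, $K$ or the noise law.*

**Theorem 3.** *Let $d_S\ge2$. Let $B$ and $\Lambda$ exceed constants depending on $(d,\nu)$, and let $H\ge\log_2\Lambda+3$. For every algorithm:*

*(i) Some affine MDP satisfying Assumptions 1 and 2 gives*
$$\mathbb E R_K\ge c\min\Big\{K,\ \Lambda^{\frac d{2\nu+d}}K^{\frac{\nu+d}{2\nu+d}}\Big\}.$$

*(ii) If $d_A\ge d_S$, $\nu>d_S$ and $K\le c\Lambda^{(d+d_S)/(\nu+1)}$, some MDP satisfying Assumptions 1 and 2 gives $\mathbb ER_K\ge cK$.*

Theorem 1 and part (i) determine the minimax regret of affine MDPs up to $H^2$ and logarithms. For $\Lambda$ of order $2^H$, the exponential cost of the horizon is $2^{Hd/(2\nu+d)}$.

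Part (ii) shows that the dimension of the next state matters for general transports. Under its hypotheses, the number of episodes needed to bring the average regret below a small constant lies between $\Lambda^{D/(\nu+1)}$ and $\Lambda^{D/\nu}$, up to factors polynomial in $H$.

A simple example shows that recoverability cannot just be dropped.

**Proposition 4.** *Let $d_S,\Lambda,H$ be as in Theorem 3. There is a family of systems $s'=\Phi_h(z,\xi)$ satisfying Assumption 2 on which every algorithm has worst-case expected regret at least $cK$ for $K\le c\Lambda^{d_A}$. The derivatives of $\Phi_h$ and $r_h$ of each order are bounded independently of $\Lambda$.*

## 6. Comparison with Related Literature

| Setting | Reference | Exponent of $K$ | Contains all smooth deterministic systems |
|---|---|---|---|
| Lipschitz | Song & Sun (2019) | $\frac{d+1}{d+2}$ | yes |
| Weakly Smooth | Maran et al. (2024a) | $\frac{\nu+3d/2}{2\nu+d}$ | no |
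| Mildly Smooth | Maran et al. (2024c) | $\frac{\nu+2d}{2\nu+2d}$ | no |
| Transport Smooth | Theorem 1 | $\frac{\nu+d+d_S}{2\nu+d+d_S}$ | yes |
| Affine Transport Smooth | Theorems 1 and 3 | $\frac{\nu+d}{2\nu+d}$ (optimal) | yes |

### 6.1. Lipschitz MDPs

**Transport Smooth MDPs are Lipschitz**, because $\Gamma$ provides a Wasserstein coupling. To our knowledge, the Lipschitz rate was the best published guarantee covering the class. Theorem 1 has a smaller exponent for every $\nu\ge2$. Setting $\nu=1$ in the formula of Theorem 3(i) recovers the form of the exponential lower bound of Maran et al. (2024a), whose amplification idea we reuse.

### 6.2. Smooth and Kernelized MDPs

Maran et al. (2024b) obtain the optimal sample complexity for smooth Bellman operators with a generative model. Maran et al. (2024c) treat operators that turn bounded functions into smooth ones. Hu & Simchi-Levi (2026) determine the regret of a Sobolev kernel model with bounded occupancy densities.

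**These classes are not comparable with ours.** They force smooth Q-functions, but they allow densities that are rough in $s'$. Belomestny (2026) allows kinks and a smoothly moving atom, for the different task of estimating one optimal value with a simulator and finitely many actions.

### 6.3. Systems with Additive Noise

Gaussian noise permits a change of measure and a polynomial dependence on $H$ (Kakade et al., 2020; Ren et al., 2022). For sub-Gaussian noise, the standard bounds are linear in a Lipschitz constant of the values (Osband & Van Roy, 2014; Chowdhury & Gopalan, 2019) or exponential in $H$ (Curi et al., 2020). These analyses estimate a mean next state. In our class the mean does not determine the transition law.

### 6.4. General-Purpose Algorithms and Borrowed Ideas

General frameworks bound regret or sample complexity by a measure of exploration difficulty and the size of a model class (Sun et al., 2019; Foster et al., 2021). Both need new arguments here. Lemma 4 controls exploration, and Lemma 6 avoids covering the set of all noise laws.

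Testing models against value functions follows Sun et al. (2019). Global optimism follows Zanette et al. (2020), and cellwise confidence sets follow Maran et al. (2024c). The counting argument in Appendix B.6 is due to Russo & Van Roy (2013). Heess et al. (2015) and Buesing et al. (2019) recover and replay noise in policy search.

Lemma 3 combines the pigeonhole argument for equal power sums (Wright, 1935) with iterated-sum signatures (Diehl et al., 2020).

## 7. Conclusions

Smooth dynamics with recoverable noise can be learned at nearly parametric rates, without smooth values or any knowledge of the noise law. Higher smoothness also makes the exponential growth in the horizon arbitrarily slow.

**Future works.** For non-affine transports and fixed $\Lambda$, we have not determined the exponent of $K$. It lies between the exponents with $D=d$ and $D=d+d_S$. Transport-Elim enumerates exponentially large lists, and we do not know an efficient algorithm with the same guarantee.

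## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $\ell$, $N$ | side and number of cells |
| $m$ | number of points that forces a relation |
| $\eta$, $E$ | resolution and log-size of a local net |
| $\zeta$ | accuracy in the current epoch |
| $\Psi$, $\mathcal G$ | words in local maps, and clipped transports |

When the stage $h$ is fixed, we write $r,p$ for $r_h,p_h$. For a local model $M$, define
$$e(M,z)=\max\big\{|\hat r(z)-r(z)|,\ \|p^M(z)-p(z)\|_{\mathcal W}\big\},$$
$$\mathrm{err}(M,z)=|\hat r(z)-r(z)|+\|p^M(z)-p(z)\|_{\mathcal V_{h+1}}.$$
The tests control $e$, and the regret depends on $\mathrm{err}$.

## Appendix B. Omitted Proofs

The constant $C_0$ depends only on $(d,\nu)$ and is fixed in Lemma 3. As $q_0\to\infty$ we have $m\to\infty$ and $m\ell\to0$. We may therefore assume $m\ge C$ and $Cm\ell\le1$ for each constant $C$ arising in B.1–B.4.

### B.1. Compositions of maps close to the identity

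**Lemma 1.** *Let $\phi_1,\dots,\phi_l$, with $l\le5m$, be $(1+1/m)$-Lipschitz self-maps of a convex set, whose derivatives of orders $2,\dots,\nu$ are bounded by a constant. Then the derivative of order $k$ of their composition is bounded by $Cm^{k-1}$, for $1\le k\le\nu$.*

*Proof.* Let $a_{j,k}$ be the uniform operator norm of the $k$-th derivative of $\phi_j\circ\dots\circ\phi_1$. Then $a_{j,1}\le(1+1/m)^{5m}\le C$. For $k\ge2$, Faà di Bruno's formula gives
$$a_{j,k}\le(1+1/m)\,a_{j-1,k}+C\sum_{\mathcal P}\prod_{S\in\mathcal P}a_{j-1,|S|},$$
where $\mathcal P$ ranges over the partitions of $[k]$ with at least two blocks. By induction on $k$, each product is at most $Cm^{k-|\mathcal P|}\le Cm^{k-2}$. Since $a_{0,k}=0$, unrolling at most $5m$ steps proves the claim. ∎

Let $F$ be a local family on $X$. Since $F_{z_X}=\mathrm{id}$ and $\nu\ge2$, for $z\in X$ and all $y$,
$$|F_z(y)-y|\le C\ell,\qquad\|\nabla F_z(y)-I\|\le C\ell.\tag{1}$$
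By the contraction principle, $F_z$ is a bijection of $\mathbb R^{d_S}$. Implicit differentiation shows that $F_z^{-1}$ also satisfies (1), and that $F_z^{-1}(y)-y$ has $\mathcal C^\nu$ norm at most $C$ jointly in $(z,y)$.

By Lemma 1, every $\psi\in\Psi$ is $C$-Lipschitz, and its derivatives of orders $1,\dots,\nu$ are bounded by $Cm^{\nu-1}$. By (1), $\psi$ and its partial compositions move points by at most $1$. In particular, all tests in $\mathcal W$ and $\mathcal W_j$ are $C\Lambda$-Lipschitz, and all model laws are supported in $\mathcal Y$.

### B.2. Size of the nets

**Lemma 2.** *The nets $\mathcal R_X$, $\mathcal F_X$, $\mathcal G_\eta$ and an $\eta$-net of $\Psi$ can be chosen with log-cardinality at most $E$. The net $\mathcal H$ can be chosen with log-cardinality at most $NE$.*

*Proof.* Clipping does not increase distances, so we may ignore $\sigma$. Split the relevant domain into cubes of side at most $\ell$. There are $O(\ell^{-d_S})$ of them, or $O(N\ell^{-d_S})$ for $\mathcal H$.

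On each cube, the Taylor polynomial of degree $\nu-1$ has error at most $Cm^{\nu-1}\ell^\nu\le\eta/4$. Rounding its coefficients to multiples of $c\eta$ takes $O(m)$ bits. Functions with the same rounded coefficients on all cubes are within $\eta$ of each other. Keep one representative of each such group.

In the affine case, all these maps are affine in $y\in\mathcal Y$. For $\Psi$, this holds because the partial compositions keep $\mathcal Y$ inside $[-3,3]^{d_S}$. It then suffices to encode the values at $d_S+1$ affinely independent points $y$, which removes the factor $\ell^{-d_S}$. ∎

Consequently,
$$\log|\mathcal M_{h,X}|\le3E+\iota,\qquad\log|\mathcal V_h|\le HN(3E+\iota).\tag{2}$$

### B.3. Interpolation by words

Given a family of maps $g_z$ and points $z_1,\dots,z_m$, let $g_J$ be the composition of the $g_{z_j}$, $j\in J$, with indices decreasing from left to right.

**Lemma 3.** *For any $z_1,\dots,z_m\in X$ there are $k\in[m]$ and $A,A'\subseteq[k-1]$, with $|A'|=|A|+1$, that have the following property. Let $g$ be any family such that $g_z(y)-y$ has $\mathcal C^\nu$ norm at most a fixed constant on $X\times\mathbb R^{d_S}$, and $g_{z_0}=\mathrm{id}$ for some $z_0\in X$. Then*
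$$\sup_y\big|g_{z_k}\circ g_A(y)-g_{A'}(y)\big|\le C\eta.$$

*Proof.* **Choice of the words.** Let $Q=\lceil\ell^{-\nu}\rceil$, and let $o$ be the lowest corner of $X$. Round $z_j$ to $\tilde z_j=o+(\ell/Q)x_j$ with $x_j\in\{0,\dots,Q\}^d$, so that $|z_j-\tilde z_j|\le\ell^\nu$. The *signature* of $J\subseteq[m]$ is the list of sums
$$\sum_{j_1>\dots>j_t,\ j_i\in J}x_{j_1}^{\alpha_1}\cdots x_{j_t}^{\alpha_t},\tag{3}$$
for $1\le t\le\nu$ and multi-indices $\alpha_i$, possibly zero, of total degree at most $\nu$.

The number of entries depends only on $(d,\nu)$, and each is an integer in $[0,(mQ)^\nu]$. As $m\le1/\ell$, there are at most $\ell^{-C'}$ signatures, with $C'=C'(d,\nu)$. Choose $C_0>C'/\log2$. Then two distinct sets $J,J'$ have the same signature.

The entry with $t=1$ and $\alpha_1=0$ gives $|J|=|J'|=:l$. Let $k=\max(J\triangle J')$, and assume $k\in J$. Write $J=I\cup\{k\}\cup A$ and $J'=I\cup A'$, where $I$ contains the indices above $k$ and $A,A'\subseteq[k-1]$. These choices do not depend on $g$ or $z_0$.

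**Equality of the Taylor polynomials.** Put $w_j=\tilde z_j-z_0$. By the binomial theorem, the sums (3) with $w_j$ in place of $x_j$ are linear combinations of signature entries, with coefficients independent of $J$. They therefore agree for $J$ and $J'$.

Fix $y$, and consider
$$G(v_1,\dots,v_l)=g_{z_0+v_1}\circ\dots\circ g_{z_0+v_l}(y).$$
Take a monomial $v_{i_1}^{\alpha_1}\cdots v_{i_t}^{\alpha_t}$ with $i_1<\dots<i_t$ and all $\alpha_i\ne0$. Its Taylor coefficient at $0$ can be computed with the other variables set to zero. This deletes their factors, since $g_{z_0}=\mathrm{id}$. The coefficient thus depends on $(\alpha_1,\dots,\alpha_t)$ and $y$, but not on the positions $i_1,\dots,i_t$.

It follows that the Taylor polynomial of $G$ of degree $\nu-1$ takes the same value at $(w_j)_{j\in J}$ and $(w_j)_{j\in J'}$, both listed by decreasing index.

**The remainder.** The family $g$ satisfies (1), for the same reason as $F$. Put $\theta_0=Cm\ell$ with $C$ large, and define self-maps of $[0,\theta_0]\times\mathbb R^{d_S}$ by
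$$\phi_j(\theta,y)=\big(\theta,\ g_{z_0+\theta w_j/\theta_0}(y)\big).$$
Since $|w_j|/\theta_0\le1/(Cm)$, these maps satisfy the hypotheses of Lemma 1. Taylor's theorem in $\theta$ bounds the remainder, for both $J$ and $J'$, by $Cm^{\nu-1}\theta_0^\nu\le C\eta$.

Undoing the rounding costs at most $Cm\ell^\nu$, so $\sup_y|g_J(y)-g_{J'}(y)|\le C\eta$. Finally, (1) gives
$$|g_I(y)-g_I(y')|\ge(1-C\ell)^m|y-y'|\ge|y-y'|/2,$$
so we can cancel the common left factor $g_I$. ∎

### B.4. The extrapolation inequality

**Lemma 4.** *For any $z_1,\dots,z_m\in X$ there is $k$ such that every local model $M$ on $X$ satisfies*
$$\mathrm{err}(M,z_k)\le6\sum_{i<k}e(M,z_i)+C_3\Lambda\eta.$$

*Proof.* Take $k,A,A'$ from Lemma 3. Since $A'\neq\emptyset$, we have $k\ge2$. Write $M=(\hat r,F,\mu)$, $e_i=e(M,z_i)$ and $S=\sum_{i<k}e_i$. Let $z_0$ be a point among $z_1,\dots,z_{k-1}$ with the smallest error, and call that error $e_0$.

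Let $F^\circ$ be the local family of the true transport, and set
$$T_z=F^\circ_z\circ(F^\circ_{z_0})^{-1},\qquad\hat T_z=F_z\circ F_{z_0}^{-1},\qquad g_z=T_z^{-1}\circ\hat T_z,\qquad P_0=p(z_0).$$
By B.1, the family $g$ satisfies the hypotheses of Lemma 3. We have $(T_z)_\#P_0=p(z)$ and $(\hat T_z)_\#p^M(z_0)=p^M(z)$. Hence, for every bounded measurable $\varphi$,
$$P_0(\varphi\circ g_z)-P_0\varphi=\big[p(z_0)-p^M(z_0)\big](\varphi\circ g_z)+\big[p^M(z)-p(z)\big](\varphi\circ T_z^{-1}).\tag{4}$$

Fix $V\in\mathcal V_{h+1}$ and put $\varphi_0=V\circ T_{z_k}$. Apply (4) with $z=z_i$ for some $i<k$, and with $\varphi=\varphi_0\circ g_J$ for some $|J|<m$. Both tests on the right involve at most $4m+2$ local maps, so they belong to $\mathcal W$. Removing a rightmost letter $g_{z_i}$ therefore changes the integral by at most $e_0+e_i\le2e_i$.

Removing the letters of $A$ and $A'$ one at a time gives
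$$\big|P_0(\varphi_0\circ g_{z_k}\circ g_A)-P_0(\varphi_0\circ g_{z_k})\big|\le2S,\qquad\big|P_0(\varphi_0\circ g_{A'})-P_0\varphi_0\big|\le2S.$$
The first integrals in these two inequalities differ by at most $C\Lambda\eta$, by Lemma 3. Thus
$$|P_0(\varphi_0\circ g_{z_k})-P_0\varphi_0|\le4S+C\Lambda\eta.$$
Now use (4) with $z=z_k$ and $\varphi=\varphi_0$. Its first term on the right is at most $e_0\le S$ in absolute value, so
$$\big|[p^M(z_k)-p(z_k)]V\big|\le5S+C\Lambda\eta.$$

For the rewards, put $\Delta=\hat r-r$. Apply Lemma 3 to the translations of the first coordinate by $\Delta(z)-\Delta(z_0)$. Since $|A'|=|A|+1$, the terms $\Delta(z_0)$ cancel, and $|\Delta(z_k)|\le S+C\eta$. ∎

### B.5. The statistical steps

In the next lemma, $e(M,z)$ is the largest difference between predicted and true means over the test class in use. The list and the class are fixed before the data, and the points $z_i$ may be chosen adaptively.

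**Lemma 5.** *With probability at least $1-\delta'$ the following holds for all $t\le K$. If some $M^*\in\mathcal M$ has $\sup_ze(M^*,z)\le\tau$, then $M^*$ survives, and every survivor $M$ satisfies $\sum_{i\le t}e(M,z_i)\le4t\tau+2b_t$.*

*Proof.* Apply the Azuma–Hoeffding inequality, with a union bound over $t$ and the pairs $(M,M')$. Each sum $\sum_{i\le t}\varphi_{M,M',z_i}(o_i)$ is then within $b_t$ of the sum of its conditional means. So $M^*$ survives.

For $\varphi=\varphi_{M,M^*,z}$, the choice of the net gives $M(z,\varphi)-M^*(z,\varphi)\ge e(M,z)-2\tau$. Thus $M(z,\varphi)$ exceeds the true mean by at least $e(M,z)-3\tau$. Insert this in the survival condition with $M'=M^*$. ∎

**Lemma 6.** *Fix an epoch and a stage. With probability at least $1-2\delta'$, every list $\mathcal M_{h,X}$ contains a model $M^*$ with $\sup_{z\in X}e(M^*,z)\le7\zeta$.*

*Proof.* Condition on the history before the block of stage $h$. The blocks are assigned in reverse order, so this fixes $\mathcal V_{h+1}$ and all test classes. Let $\Gamma$ be the true transport.

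Given the past and $z_i$, the point $\Gamma_{z_i\to0}(s_i')$ has law $p(0)$. These points, for $i\le n$, are therefore i.i.d. Let $\bar p$ be their empirical law. By Lemma 2, $\mathcal W_2$ has a $C\Lambda\eta$-net of log-cardinality at most $\log|\mathcal V_{h+1}|+4E$. For large $C_2$, Hoeffding's inequality and (2) give $\|\bar p-p(0)\|_{\mathcal W_2}\le\zeta/2$ with probability at least $1-\delta'$. Hence, for all $z$,
$$\|(\sigma\circ\Gamma_{0\to z})_\#\bar p-p(z)\|_{\mathcal W_1}\le\zeta/2.$$

Replacing the true pair of transports by its representative in $\mathcal H$ moves each atom by at most $C\eta$. So some kernel of step 1 has error at most $\zeta$ everywhere.

Now condition on the first half of the block and apply Lemma 5. Since $\log|\mathcal H|\le NE$, we have $b_n\le n\zeta$. Some $i\in\{n+1,\dots,2n\}$ therefore satisfies $\|\hat p(z_i)-p(z_i)\|_{\mathcal W_1}\le6\zeta$.

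For a cell $X$, put $\mu=(\sigma\circ\Gamma_{z_i\to z_X})_\#\hat p(z_i)$. Then $\|\mu-p(z_X)\|_{\mathcal W_0}\le6\zeta$. For $z\in X$ we have $\Gamma_{z_X\to z}\in\Psi$, so
$$\|(\Gamma_{z_X\to z})_\#\mu-p(z)\|_{\mathcal W}\le6\zeta.$$
Replacing both transports and the reward by their representatives in the nets adds at most $C\Lambda\eta\le\zeta$. ∎

### B.6. Proof of the regret bound (Theorem 1)

We work on the events of Lemma 6 for all epochs and stages, and of Lemma 5 for all epochs, stages and cells. Together they fail with probability at most $3\delta/4$. Epoch $0$ costs at most $2H$. Fix a later epoch. It has $T\le4Hn$ episodes, and $2Hn\le K$.

**Optimism.** The global model $M^*$ built from Lemma 6 always survives. Suppose $V_{h+1}^{M^*}\ge V_{h+1}^*-x$ for some $x\ge0$. Since $V_{h+1}^{M^*}\in\mathcal W$, we get $Q_h^{M^*}\ge Q_h^*-x-14\zeta$.

The function $V_h^*-x-14\zeta$ is $\Lambda$-Lipschitz. As $Q_h^*$ is continuous, it lies below $\min(1,\sup_aQ_h^{M^*})$, and hence below $V_h^{M^*}$. By induction, the model $M_k$ chosen in episode $k$ satisfies
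$$V_1^{M_k}(s_1^k)\ge V_1^*(s_1^k)-14H\zeta.$$

**Decomposition.** Let $\mathrm{err}_{k,h}$ be the value of $\mathrm{err}$ at the visited pair $z_h^k$, for the local model of $M_k$ there. The choice of the action gives
$$(V_h^{M_k}-V_h^{\pi_k})(s_h^k)\le\frac1K+\mathrm{err}_{k,h}+p_h(z_h^k)\big(V_{h+1}^{M_k}-V_{h+1}^{\pi_k}\big).$$
The regret of the epoch is therefore at most $14HT\zeta+H+\sum_{k,h}\mathrm{err}_{k,h}$, plus a sum of bounded martingale differences. Over all epochs, the latter sum is $\widetilde O(\sqrt{HK})$ with probability at least $1-\delta/4$.

**Errors in one cell.** Fix $(h,X)$, visited $t$ times in the epoch at $z_1,\dots,z_t$, with local models $M_1,\dots,M_t$. By Lemma 5, for every $j$,
$$\sum_{i<j}e(M_j,z_i)\le\beta:=28t\zeta+2b_t.$$

Let $w>w_0:=\max\{2C_3\Lambda\eta,1/K\}$. Distribute the visits $j$ with $\mathrm{err}(M_j,z_j)\ge w$, in order, among $\lfloor12\beta/w\rfloor+1$ buckets. Put $j$ in a bucket whose earlier members satisfy $\sum_ie(M_j,z_i)\le w/12$. Such a bucket exists by averaging.

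If a bucket had $m$ members, Lemma 4 would give one of them an error at most $w/2+w_0/2<w$, a contradiction. So at most $m(1+12\beta/w)$ visits have error at least $w$. All errors are at most $2$, and integrating over $w$ yields
$$\sum_{j\le t}\mathrm{err}(M_j,z_j)\le tw_0+2m+12m\beta\log(2K).$$

**Summation.** Sum over the visited cells, using $\sum_X\sqrt{t_X}\le\sqrt{NT}$ and (2), and then over the stages. Up to logarithms, the regret of the epoch is at most
$$HT\zeta+H\sqrt{NET}\ \lesssim\ HK\Lambda\ell^\nu+H^2\sqrt{K\ell^{-D}}.$$
There are $O(\log K)$ epochs, and the choice of $\ell$ gives the stated powers of $\Lambda$ and $K$.

Finally, the bound exceeds $K$, and is thus trivial, unless $\Lambda\le K^{\nu/D}$. Logarithms of $\Lambda$ are therefore absorbed in $\widetilde O$. ∎

### B.7. Proof of the lower bounds (Theorem 3)

**An amplifier.** Identify the first two state coordinates with $w\in\mathbb C$. Choose a smooth $\rho$ with $\rho=0$ on $[0,1/4]$, $\rho=1$ on $[1,\infty)$ and $0\le\rho'\le2$.

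All transitions after stage 1 are deterministic, ignore the action, and set the other coordinates to zero. Stage 2 maps $s$ to $w=\exp(is^{(1)})$. The next $t$ stages apply
$$w\mapsto\rho(\|w\|_2)\,(w/\|w\|_2)^2.$$
Stage $t+3$ pays $(1+\operatorname{Re}w)/2$. All other rewards are zero, and later transitions are constant.

The $j$-th iterate of this map is $\rho^{\circ j}(\|w\|_2)(w/\|w\|_2)^{2^j}$, which is $C2^j$-Lipschitz. With $\lambda=2^t$ we get
$$V_2^*(s)=\big(1+\cos(\lambda s^{(1)})\big)/2.$$
The stage-1 transports below have bounded norm, so all optimal values are $C\lambda$-Lipschitz. Choose the largest $t$ with $C\lambda\le\Lambda$. Observations after stage 1 are functions of $s_2$ and carry no further information.

**Planting.** We use cells of side $2/q$, for a new parameter $q\ge16$. The initial states cycle through the $q^{d_S}$ centers of the state cubes. For each center, independently, one of its $q^{d_A}$ cells is chosen uniformly to be *planted*, and the others are *null*. Let $\chi$ be a smooth $[0,1]$-valued bump, equal to one on the cube of radius $1/2$ and supported inside the cube of radius $1$.

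Fix a center that occurs $T$ times, and put $n_0=\lfloor8Tq^{-d_A}\rfloor$. Then
$$n_0\le T/2,\qquad n_0\le8Kq^{-d}+1.$$
If the chosen cell were null as well, Markov's inequality would show that it is played more than $n_0$ times with probability at most $1/8$. This event is determined by the history stopped just before observation $n_0+1$ in that cell.

In both parts we show that the null and planted laws of this stopped history are within $1/8$ in total variation. Then, with probability at least $3/4$, at least half of the $T$ actions miss the planted cell.

**Part (i).** Put $q=16\lceil(\lambda^2K)^{1/(2\nu+d)}\rceil$ and $\Delta=c\min\{1,\lambda q^{-\nu}\}$. Let $f(z)=\Delta\chi(q(z-z_X))$ on planted cells and $f=0$ elsewhere. Set
$$s_2^{(1)}=\big(f(z)+\xi-\pi/2\big)/\lambda,$$
with the other coordinates zero, where $\xi$ has density $(2/\pi)\cos^2\xi$ on $[-\pi/2,\pi/2]$.

The transport is a translation whose displacement has bounded $\mathcal C^\nu$ norm, so the MDP is affine. Moreover $Q_1^*=\frac12+\frac4{3\pi}\sin f$, so missing the planted cell costs a constant times $\Delta$.

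The square root of the noise density is Lipschitz and compactly supported. Each observation in the chosen cell thus has Hellinger affinity at least $1-C\Delta^2$ between the two hypotheses. By backward induction, the stopped histories have affinity at least $(1-C\Delta^2)^{n_0}$.

Their total variation distance is then at most $C\sqrt{n_0}\,\Delta\le3Cc$, which is at most $1/8$ for small $c$. Summing over the centers gives $\mathbb ER_K\ge c'K\Delta$, as claimed.

**Part (ii): construction.** Let $q$ be the largest even integer with $Cq^{\nu+1}\le\lambda$. Let $y_1,\dots,y_J$ be the centers of the state cubes, where $J=q^{d_S}$. Fix phases $\beta_j$, half equal to $0$ and half to $\pi$.

Center a segment at each $y_j$, parallel to the first axis. Its length is a multiple of $2\pi/\lambda$ between $1/(4q)$ and $1/(2q)$. To draw $s_2$:

1. Choose $j$ uniformly.
2. Draw a point $y$ of segment $j$ with density proportional to $1+\frac12\cos(\lambda y^{(1)}-\beta_j)$.
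3. Shift its first coordinate by $v_j(z)$, where, for $z=(s,a)\in X$ and $z_X=(s_X,a_X)$,
$$v_j(z)=\lambda^{-1}\chi(q(z-z_X))\big(2\pi q\langle k_{X,j},a-a_X\rangle+b_{X,j}\big).$$

The vectors $k_{X,j}$ are independent and uniform on the set $\mathcal K$ of primitive vectors in $[q]^{d_A}$. Since $\sum_{p\text{ prime}}p^{-2}<1/2$, we have $|\mathcal K|\ge q^{d_A}/2\ge J/2$.

In a null cell, the $b_{X,j}$ are independent and uniform on $[0,2\pi)$. In a planted cell, draw $x^*$ uniformly from $[-\pi,\pi]^{d_A}$ and set $b_{X,j}=\beta_j-\langle k_{X,j},x^*\rangle\bmod2\pi$.

We have $|v_j|\le Cq/\lambda\le1/(4q)$. So a valid transport displaces the first coordinate by
$$\sum_j\chi(q(y-y_j))\big(v_j(z')-v_j(z)\big).$$
Its $\mathcal C^\nu$ norm is at most $Cq^{\nu+1}/\lambda\le1$.

**Part (ii): values.** A direct computation gives
$$Q_1^*(z)=\frac12+\frac1{8J}\sum_j\cos\big(\beta_j+\lambda v_j(z)\big).$$
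In the planted cell, the action $a_X+x^*/(2\pi q)$ has value $5/8$.

In a null cell, the terms are independent and their sum has mean zero. Each term is $Cq^2$-Lipschitz in $a$. Apply Hoeffding's inequality on a net of $O(q^{2d_A})$ actions. For large $q$, with probability at least $3/4$, all actions in the null cells of a given center have value at most $9/16$.

**Part (ii): information.** If $K\le cq^{d+d_S}$ with $c$ small and $q$ large, then $n_0/J$ is as small a constant as we wish.

First modify the observations in the chosen cell. Keep the segments fixed and shift only the phase, so that the density relative to the uniform law is $1+\frac12\cos(\lambda y^{(1)}-\beta_j-\lambda v_j(z))$. This changes one observation by at most
$$Cq|v_j|\le Cq^{1-\nu}\le C/J$$
in total variation, because $\nu>d_S$. It changes each stopped law by at most $Cn_0/J$.

Suppose the stopped history contains $t_j$ observations of segment $j$ in that cell. Their likelihood $L_j(k,b)$ lies in $[2^{-t_j},(3/2)^{t_j}]$. The likelihood ratio of the planted law given $x^*$ to the null law is $\prod_j\varrho_j$, where
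$$\varrho_j=\frac{|\mathcal K|^{-1}\sum_{k\in\mathcal K}L_j\big(k,\ \beta_j-\langle k,x^*\rangle\bmod2\pi\big)}{\mathbb E_{k,b}\,L_j(k,b)}.$$

Distinct vectors of $\mathcal K$ are linearly independent. The phases $\langle k,x^*\rangle\bmod2\pi$ are therefore uniform and pairwise independent. For a fixed history, as a function of $x^*$,
$$\mathbb E\varrho_j=1,\qquad\operatorname{Var}\varrho_j\le9^{t_j}/|\mathcal K|,\qquad\varrho_j\ge3^{-t_j},$$
and $\varrho_j=1$ if $t_j=0$. Using $-\log\varrho\le(1-\varrho)+(1-\varrho)^2/\varrho$, we obtain
$$\mathbb E_{x^*}[-\log\varrho_j]\le2(27^{t_j}-1)/|\mathcal K|.$$

Each $t_j$ is dominated by a $\mathrm{Binomial}(n_0,1/J)$ variable. By convexity, the Kullback–Leibler divergence from the null law to the planted mixture is at most $4(\exp(26n_0/J)-1)$. For small $n_0/J$, Pinsker's inequality and the modification bound give total variation at most $1/8$.

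For each center, with probability at least $1/2$, half of the actions therefore lose at least $1/16$. Since $q$ is of order $\Lambda^{1/(\nu+1)}$, part (ii) follows. ∎

### B.8. Proof of Proposition 4

Let stage 1 output $w=\exp(i\theta)$ with $\theta=\xi_0+\langle a-a^*,\xi'\rangle$. Here $\xi_0$ has density $(1+\cos\lambda\xi_0)/2\pi$ on $[0,2\pi]$, and $\xi'$ is independent and uniform on $[-1,1]^{d_A}$. Follow this by the $t$ doubling stages and the reward of B.7.

Modulo $2\pi$, the angle $\theta$ has density $(1+\kappa(a)\cos\lambda\theta)/2\pi$, where
$$\kappa(a)=\prod_i\frac{\sin\lambda(a_i-a_i^*)}{\lambda(a_i-a_i^*)}.$$
The value of $a$ is $1/2+\kappa(a)/4$. The divergence from the uniform law to this density is $\log\frac2{1+\sqrt{1-\kappa^2}}\le\kappa^2$.

Draw $a^*$ uniformly from $\mathcal A$, and compare with the experiment in which $\theta$ is always uniform. There the actions are independent of $a^*$, so
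$$\mathbb E\sum_k\kappa(a_k)^2\le K\big(\pi/(2\lambda)\big)^{d_A}.$$
For $K\le c\Lambda^{d_A}$ this is a small constant. By the inequalities of Markov and Pinsker, with probability at least $1/2$ no action played in the true system has $\kappa\ge1/2$. On that event, every action loses at least $1/8$. ∎
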